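# Proper Generalized Forgetting Recursive Least Squares With Bounded Covariance: Exact Stability Conditions and Robustness Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—This article strengthens the stability and robustness theorems of Lai and Bernstein for generalized forgetting recursive least squares (GF-RLS), assuming positive-semidefinite forgetting and a bounded covariance matrix. First, we let the excitation level $\alpha_k$, the excitation window $N_k\ge2$, the regressor bound $\beta_k$, and the bound $b_k$ on the covariance after forgetting deteriorate monotonically. Global asymptotic stability is guaranteed for the resulting class of estimators if and only if $\sum_k (k\beta_k)^{-1}\sqrt{\alpha_k/(N_k^3b_k)}=\infty$. Second, for bounded regressors, uniform exponential stability is shown to be equivalent to a persistency condition on the forgetting. Two-sided covariance bounds and persistent excitation do not imply convergence, which answers a question of Lai and Bernstein. Third, under their original hypotheses, we derive a decay rate and an ultimate error bound. Three-parameter examples match both up to absolute constants when the excitation level is sufficiently small.

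**Index Terms**—forgetting, identification, persistent excitation, recursive least squares, robustness, stability analysis

## I. Introduction

Recursive least squares (RLS) must discard old information in order to follow changing parameters. Many rules for doing so have been proposed, and unified analyses appear in [1]–[3]. In the GF-RLS framework of Lai and Bernstein [1], a forgetting matrix $F_k$ is subtracted from the inverse covariance $P_k^{-1}$ at each step. Their later work treats a directional forgetting rule [4] and extends the framework to Kalman filtering [5]. We consider three aspects of this theory.

*1) Asymptotic Stability:* Theorem 2 of [1] gives convergence when $F_k\succeq0$, the matrices $(P_k^{-1}-F_k)^{-1}$ are bounded, and the regressors are bounded and persistently exciting. For particular estimators, exact conditions are known. RLS without forgetting is treated in [6]. For the continuous-time gradient estimator, a divergent series of excitation levels is sufficient [7], [8], and Chitour, Mason, and Prandi [9] show that this series condition is necessary at the level of classes. We know of no such result for general matrix forgetting.

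*2) Exponential Stability:* A standard design guideline is to keep $P_k$ between two positive bounds [10]. Lai and Bernstein ask whether a bound on $P_k$ can replace their stronger bound on $(P_k^{-1}-F_k)^{-1}$ [1, Sec. III-A].

*3) Robustness:* Theorem 3 of [1] bounds the ultimate error under parameter drift and noise, but gives no lower bounds. Worst-case decay rates and $L_2$ gains of the gradient flow are determined in [9], up to dimension-dependent factors.

### A. Contributions

All results assume that $F_k\succeq0$ and that $P_k$ is bounded.

1. We determine exactly how fast the four constants in the asymptotic stability statement of [1, Theorem 2] may deteriorate, for monotone rates and windows of length at least two. When our series criterion fails, we construct a nonconvergent estimator with two parameters and scalar measurements. See Theorem 1.
2. For bounded regressors, we give a necessary and sufficient condition for uniform exponential stability that needs no bound on $(P_k^{-1}-F_k)^{-1}$. We also show that the question in [1] has a negative answer for convergence and robustness. See Theorem 2 and Section V.
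3. Under the hypotheses of [1], we obtain a decay rate and an ultimate bound whose orders are optimal for sufficiently weak excitation. The lower bound also shows that a factor is missing from the constant in [1, Theorem 3]. See Theorems 3 and 4.

The Lyapunov function and its use over windows are classical and are also used in [1]. The formulation of Theorem 1 for a class of estimators follows [9]. The proof of Theorem 2 adapts the output-injection idea from time-varying systems theory (see, e.g., [11]) and Perron's bounded-input argument [12].

### B. Notation and Terminology

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, and $e_i$ for the standard basis vectors. For $A\succeq0$, let $\|x\|_A^2\triangleq x^{\mathrm T}Ax$. The relation $X\lesssim Y$ means that $X\le CY$ for a constant $C$ independent of all time indices.

## II. Generalized Forgetting Recursive Least Squares

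Let $P_0\succ0$ and $\theta_0\in\mathbb R^n$. For $k\ge0$, let $\phi_k\in\mathbb R^{p\times n}$, $y_k\in\mathbb R^p$, and $\Gamma_k\succ0$, and let $F_k$ be symmetric with $P_k^{-1}-F_k\succ0$. The GF-RLS estimator [1] is

$$P_{k+1}^{-1}=P_k^{-1}-F_k+\phi_k^{\mathrm T}\Gamma_k^{-1}\phi_k,\qquad \theta_{k+1}=\theta_k+P_{k+1}\phi_k^{\mathrm T}\Gamma_k^{-1}(y_k-\phi_k\theta_k).\tag{1}$$

Define

$$\bar\phi_k\triangleq\Gamma_k^{-1/2}\phi_k,\quad Q_k\triangleq\bar\phi_k^{\mathrm T}\bar\phi_k,\quad R_k\triangleq P_k^{-1},\quad S_k\triangleq R_k-F_k.\tag{2}$$

Then $R_{k+1}=S_k+Q_k$, and $M_k\triangleq P_{k+1}S_k=I-P_{k+1}Q_k$ is nonsingular.

Let $\theta_{{\rm true},k}$ denote the true parameters. Define the error $x_k\triangleq\theta_k-\theta_{{\rm true},k-1}$, the drift $\delta_k\triangleq\theta_{{\rm true},k}-\theta_{{\rm true},k-1}$, and the weighted noise $v_k\triangleq\Gamma_k^{-1/2}(y_k-\phi_k\theta_{{\rm true},k})$. By (1),

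$$x_{k+1}=M_k(x_k-\delta_k)+P_{k+1}\bar\phi_k^{\mathrm T}v_k.\tag{3}$$

## III. Stability of Fixed Parameter Estimation

Without drift and noise, (3) becomes

$$x_{k+1}=M_kx_k.\tag{4}$$

Its transition matrix is $\Phi_{l,k}\triangleq M_{l-1}\cdots M_k$, with $\Phi_{k,k}\triangleq I$. We call (4) *globally asymptotically stable* if it is Lyapunov stable and every solution tends to zero. We call it *uniformly exponentially stable* if there is $\rho\in(0,1)$ such that $\|\Phi_{l,k}\|\lesssim\rho^{l-k}$ for all $l\ge k\ge0$.

The conditions of [1] are as follows, where $a,b,\alpha,\beta>0$, $N\ge1$, and each inequality holds for all $k\ge0$.

- **A1)** $F_k\succeq0$, that is, GF-RLS is *proper*.
- **A2)** $S_k^{-1}\preceq bI$.
- **A3)** $aI\preceq P_k$.
- **A4)** $Q_k\preceq\beta I$ and $\sum_{j=k}^{k+N-1}Q_j\succeq\alpha I$.

Conditions that hold only from some step onward are covered by shifting the time origin. By [1, Theorem 2], conditions A1), A2), and A4) imply global asymptotic stability, and adding A3) gives uniform exponential stability.

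To weaken these conditions, let $(\alpha_k)$ be positive and nonincreasing, let $(\beta_k)$ and $(b_k)$ be positive and nondecreasing, and let $(N_k)$ be nondecreasing integers with $N_k\ge2$. Consider the following conditions.

- **A2′)** There is $b>0$ such that $P_k\preceq bI$ for all $k\ge0$.
- **B)** There is $C>0$ such that, for all $k\ge0$,

$$S_k^{-1}\preceq Cb_kI,\qquad Q_k\preceq C\beta_kI,\qquad\sum_{j=k}^{k+N_k-1}Q_j\succeq\frac{\alpha_k}{C}I.\tag{5}$$

Conditions A1) and A2) imply A2′) with the same $b$.

**Theorem 1.** *For sequences $\alpha_k,\beta_k,b_k,N_k$ as above, define*

$$\eta_k\triangleq\frac1{\beta_k}\sqrt{\frac{\alpha_k}{N_k^3\,b_k}}.\tag{6}$$

1. *If $\sum_{k\ge1}\eta_k/k=\infty$, then (4) is globally asymptotically stable for every GF-RLS estimator satisfying A1), A2′), and B).*
2. *If $\sum_{k\ge1}\eta_k/k<\infty$, then there is a GF-RLS estimator with $n=2$, $p=1$, and $\Gamma_k=1$ that satisfies A1), A2′), and B), and for which some solution of (4) does not tend to zero.*

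*Proof:* See Appendix B for statement 1) and Appendix C for statement 2). ∎

Constant sequences recover the asymptotic stability statement of [1]. For exponential stability, we use a condition on the forgetting.

**Definition 1.** The forgetting is *persistent* if there are $L\ge1$ and $\gamma>0$ such that, for all $k\ge0$,

$$\sum_{j=k}^{k+L-1}P_jF_jP_j\succeq\gamma I.\tag{7}$$

**Theorem 2.** *Assume A1), A2′), and $Q_k\preceq\beta I$ for all $k\ge0$. Then the following statements are equivalent:*

1. *The system (4) is uniformly exponentially stable.*
2. *The forgetting is persistent.*
3. *For $v_k\equiv0$ and every bounded drift $(\delta_k)$, every solution of (3) is bounded.*

*These statements imply A3) and A4). If A2) holds, they are equivalent to A3) and A4) together.*

*Proof:* See Appendix D. ∎

### A. Discussion of Conditions A2′) and B)

The two Lyapunov stability statements of [1, Theorem 2] remain true under A2′), since $x_k^{\mathrm T}R_kx_k$ is nonincreasing. For convergence, Theorem 1 and the integral test give the following boundary.

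**Corollary 1.** *Let $\ell_k\triangleq\log(k+3)$ and $r_1,\dots,r_4\ge0$. Let $\alpha_k=\ell_k^{-r_1}$, $\beta_k=\ell_k^{r_2}$, $b_k=\ell_k^{r_3}$, and $N_k=\lceil2\ell_k^{r_4}\rceil$. Then A1), A2′), and B) guarantee global asymptotic stability if and only if*

$$r_1+2r_2+r_3+3r_4\le2.$$

For example, under A1), A2′), and A4), the norm of $(P_k^{-1}-F_k)^{-1}$ may grow like $\log^2k$, and no larger power of $\log k$ is admissible. Similarly, under A1) and A2), with bounded regressors and a fixed window $N\ge2$, the critical excitation level is $1/\log^2k$. In the latter setting, RLS without forgetting needs only $\sum_k\alpha_k=\infty$, because then $\Phi_{k,0}=P_kP_0^{-1}$. General forgetting therefore requires far more excitation.

Theorem 1 concerns a class, and an individual estimator may converge when the series is finite. Theorem 2 applies to each estimator individually.

## IV. Robustness to Parameter Drift and Noise

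We return to (3) and assume the following condition.

- **C)** $\|\delta_k\|\le\delta_\theta$ and $\|v_k\|\le\delta_v$ for all $k\ge0$.

This includes the errors-in-variables setting of [1]. In the notation of that paper, its conditions A5)–A8) give C) with $\delta_v=\bar\delta_\phi^{1/2}\theta_{\max}+\bar\delta_y$.

The system (3) is *globally uniformly ultimately bounded with bound $\varepsilon$* if, for each $\Delta>0$, there is $m$ such that, for all $k$, $\|x_k\|\le\Delta$ implies $\|x_l\|<\varepsilon$ for all $l\ge k+m$. Define

$$g\triangleq b\beta,\qquad K\triangleq\left(1+g\sqrt{\frac{N(N-1)}{2(1+g)}}\right)^{2},\qquad T\triangleq\frac{NK}{a\alpha},\tag{8}$$

$$\varepsilon_0\triangleq4\sqrt{b/a}\;T\,\delta_\theta+3\sqrt{bT}\,\delta_v.\tag{9}$$

**Theorem 3.** *Assume A1)–A4). Then, for all $l\ge k\ge0$,*

$$\|\Phi_{l,k}\|\le\sqrt{2b/a}\;2^{-(l-k)/(2T)}.\tag{10}$$

*If C) also holds, then (3) is globally uniformly ultimately bounded with every bound $\varepsilon>\varepsilon_0$.*

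*Proof:* See Appendix E. ∎

Conditions A2) and A3) imply $Q_k=R_{k+1}-S_k\preceq(1/a-1/b)I$. Hence one can always take $\beta\le1/a-1/b$.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $N\ge1$ and $a,b,\beta>0$ satisfy $\beta\le1/a-1/b$, and let $n=p=3$. If $\alpha>0$ is sufficiently small in terms of $N,a,b,\beta$, then:*

1. *Some estimator satisfying A1)–A4) has a nonzero solution of (4) with $\|x_k\|\ge e^{-k/(cT)}\|x_0\|$ for all $k$.*
2. *For all $\delta_\theta,\delta_v\ge0$, there are an estimator satisfying A1)–A4), bounded true parameters, and measurement noise such that C) holds and $\limsup_{k\to\infty}\|x_k\|\ge c\,\varepsilon_0$.*

*Proof:* See Appendix F. ∎

### A. Discussion of the Bounds

Let $K_0\triangleq N(1+g)[1+(N-1)g^2/2]$ and $\Delta_N\triangleq K_0/(a\alpha)-1$. The ultimate bound stated in [1, Theorem 3] is

$$\max\{1,a^{-1/2}\}\Big(\Delta_N+\sqrt{\Delta_N+\Delta_N^2}\Big)N\big(\delta_\theta+b\sqrt\beta\,\delta_v\big).\tag{11}$$

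This constant needs a correction. For $N=a=1$, $\beta=1/b$, and $\delta_v=0$, expression (11) is at most $4\delta_\theta/\alpha$. For large $b$ and small $\alpha$, Theorem 4 gives the larger error $4c\sqrt b\,\delta_\theta/\alpha$. The argument in [1] omits a factor $\sqrt b$ when it passes from the Lyapunov function to the Euclidean norm. Restoring it changes the first factor in (11) to $\sqrt{b/a}$.

Theorem 3 improves on the corrected bound in two ways. First, $K$ replaces $K_0$. For $N\ge2$ and $g\ge1$, this lowers the order from $N^2g^3$ to $N^2g$. For $g=1/N$, it lowers the order from $N$ to $1$. Second, the noise term, which bounds the errors-in-variables bias, scales as $(a\alpha)^{-1/2}$ instead of $a^{-3/2}\alpha^{-1}$.

## V. Special Cases of GF-RLS

In both examples, $n=2$, $p=1$, $\Gamma_k=1$, and $P_0=I$.

### A. Bounded Covariance Without Convergence

Let $\phi_k=[(-1)^k\ \ 1]$ and $\epsilon_k\triangleq2^{-k-3}$, and choose $F_k$ so that $S_k=\operatorname{diag}(1,\epsilon_k)$. Then $F_0\succeq0$ and $F_{k+1}=Q_k+\operatorname{diag}(0,\epsilon_k-\epsilon_{k+1})\succeq0$. Moreover,

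$$Q_k+Q_{k+1}=2I,\qquad R_{k+1}=\begin{bmatrix}2&(-1)^k\\(-1)^k&1+\epsilon_k\end{bmatrix},\qquad\tfrac13I\preceq P_k\preceq3I.$$

Thus A1), A2′), A3), and A4) all hold.

Let $x_0=e_1$ and $d_k\triangleq x_{k+1}-x_k$. By (4), $S_kd_k=-Q_kx_{k+1}$. Multiplying by $[1\ \ {-(-1)^k}]$ gives $|e_1^{\mathrm T}d_k|=\epsilon_k|e_2^{\mathrm T}d_k|\le\sqrt{\epsilon_k}\,\|d_k\|_{S_k}$. Lemma 1 in Appendix A gives $\sum_k\|d_k\|_{S_k}^2\le1$, and $\sum_k\epsilon_k=1/4$. By the Cauchy–Schwarz inequality, $e_1^{\mathrm T}x_k\ge1/2$ for all $k$.

Hence the error does not tend to zero, and scaling $x_0$ shows that there is no global ultimate bound. The convergence statements and the robustness theorem of [1] all fail if A2) is simply replaced by A2′).

### B. Directional Forgetting With Vanishing Factors

Let $\phi_k$ alternate between $e_1^{\mathrm T}$ and $e_2^{\mathrm T}$. When $\phi_k=e_i^{\mathrm T}$, let $F_k=(1-\lambda_k)(R_k)_{ii}\,e_ie_i^{\mathrm T}$, where $0<\lambda_k\le1/2$. This is the rule of [13] with a variable factor.

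The matrix $R_k$ remains diagonal with entries in $[1,2]$, so (7) holds with $L=2$ and $\gamma=1/4$. Theorem 2 therefore gives uniform exponential stability, although A2) fails if $\lambda_k\to0$.

## VI. Conclusion

For proper GF-RLS with bounded covariance, one series decides whether the monotone bounds (5) guarantee convergence. If the regressors are also bounded, persistent forgetting decides exponential stability. A design that keeps the covariance between two bounds should therefore also be checked against (7). We have not treated improper forgetting, and we have proved optimality of the bounds in Theorem 3 only for sufficiently weak excitation.

## Appendix A: Useful Lemmas

Define $V_k\triangleq\|x_k\|_{R_k}^2$, $d_k\triangleq x_{k+1}-x_k$, and $z_k\triangleq R_kx_k$. Equation (3) is equivalent to

$$S_k(d_k+\delta_k)=\bar\phi_k^{\mathrm T}(v_k-\bar\phi_kx_{k+1}).\tag{12}$$

Along (4), we have

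$$z_{k+1}=z_k-F_kx_k=(I-F_kP_k)z_k.\tag{13}$$

**Lemma 1.** *If $\delta_k=0$, then*

$$V_k-V_{k+1}+\|v_k\|^2=\|x_k\|_{F_k}^2+\|d_k\|_{S_k}^2+\|v_k-\bar\phi_kx_{k+1}\|^2.$$

*Proof:* The quadratic $J(x)\triangleq\|x-x_k\|_{S_k}^2+\|v_k-\bar\phi_kx\|^2$ has Hessian $2R_{k+1}$. By (12), its minimizer is $x_{k+1}$. Hence $J(0)=J(x_{k+1})+V_{k+1}$. Substituting $S_k=R_k-F_k$ in $J(0)$ gives the result. ∎

**Lemma 2.** *Suppose that $F_j\succeq0$, $S_j^{-1}\preceq bI$, and $Q_j\preceq\beta I$ for $k\le j<k+N$, and that these $Q_j$ sum to at least $\alpha I$. Then every solution of (4) satisfies*

$$\alpha\|x_{k+N}\|^2\le K(V_k-V_{k+N}),$$

*where $K$ is given by (8). Moreover, $K\le2+N^2g^2/(1+g)$.*

*Proof:* Let $D\triangleq V_k-V_{k+N}$. With sums over the window, let $E\triangleq\sum\|\bar\phi_jx_{j+1}\|^2$ and $G\triangleq\sum\|d_j\|_{S_j}^2$. Lemma 1 gives $E+G\le D$. By (12), $d_j=-S_j^{-1}\bar\phi_j^{\mathrm T}\bar\phi_jx_{j+1}$, so $G\le gE$. Therefore $G\le gD/(1+g)$.

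For each $j$ in the window,

$$\|\bar\phi_j(x_{k+N}-x_{j+1})\|^2\le\beta\Big\|\sum_{i=j+1}^{k+N-1}d_i\Big\|^2\le g\,(k+N-1-j)\,G.$$

The triangle inequality for stacked vectors now gives

$$\sqrt\alpha\,\|x_{k+N}\|\le\Big(\sum\|\bar\phi_jx_{k+N}\|^2\Big)^{1/2}\le\sqrt E+\sqrt{gGN(N-1)/2}\le\sqrt{KD}.$$

The bound on $K$ follows from $(1+y)^2\le2+2y^2$. ∎

## Appendix B: Proof of 1) of Theorem 1

By Lemma 1, $V_k$ decreases to a limit $V_\infty$. By A2′), $\|x_k\|^2\le bV_k$. This gives Lyapunov stability, and it remains to show that $V_\infty=0$.

Suppose that $V_\infty>0$. Define

$$E_i\triangleq V_{2^i}-V_{2^{i+1}},\qquad U_i\triangleq2^{-i/2}+\sum_{l=0}^i2^{(l-i)/2}\sqrt{E_l}.$$

Then $\sum E_i<\infty$, and Young's convolution inequality gives $\sum U_i^2<\infty$.

We first bound the growth of $z_k$. Taking traces in (1) gives, for $m\ge1$,

$$\sum_{j<m}\operatorname{tr}F_j\le\operatorname{tr}R_0+\sum_{j<m}\operatorname{tr}Q_j\lesssim m\beta_m.$$

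Since $\|F_jx_j\|^2\le(\operatorname{tr}F_j)\|x_j\|_{F_j}^2$, Lemma 1 and the Cauchy–Schwarz inequality give

$$\sum_{2^l\le j<2^{l+1}}\|F_jx_j\|\lesssim\sqrt{2^l\beta_{2^{l+1}}E_l}.$$

Fix $i$ and put $m=2^{i+1}$. By (13), $\|z_k\|\lesssim\sqrt{m\beta_m}\,U_i$ for $1\le k\le m$. Because $V_\infty\le V_k=z_k^{\mathrm T}x_k$, it follows that

$$\|x_k\|^2\gtrsim\frac1{m\beta_mU_i^2},\qquad1\le k\le m.\tag{14}$$

Suppose that $N_m\le m/2$. Then $[m/2,m)$ contains at least $m/(4N_m)$ disjoint windows of length $N_m$. By monotonicity, Lemma 2 applies to each window with constants $\alpha_m/C$, $C\beta_m$, and $Cb_m$. For these constants, $K\lesssim N_m^2b_m\beta_m$. Summing over the windows and using (14) gives

$$E_i\gtrsim\frac m{N_m}\cdot\frac{\alpha_m}{N_m^2b_m\beta_m}\cdot\frac1{m\beta_mU_i^2}=\frac{\eta_m^2}{U_i^2}.$$

If instead $N_m>m/2$, then (6) gives $\eta_m\lesssim m^{-3/2}$. In both cases,

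$$\eta_{2^{i+1}}\lesssim U_i\sqrt{E_i}+2^{-3i/2}.$$

The right-hand side is summable. Since $\eta_k$ is nonincreasing, Cauchy condensation gives $\sum\eta_k/k<\infty$, a contradiction. ∎

## Appendix C: Proof of 2) of Theorem 1

The estimator constructed here stores information in a rank-one matrix. The stored amount usually grows, which makes the error small, so the excitation removes little of $V_k$. At sparse times the stored amount returns to a fixed level, and the error becomes large again.

Since B) allows constant factors, we may assume that $\alpha_k\le1$ and $\beta_k,b_k\ge1$.

*Step 1: Slowly varying bounds.* For each of the four nondecreasing sequences $m_k=1/\alpha_k,\ \beta_k,\ b_k,\ N_k$, define

$$\hat m_i\triangleq\min_{0\le l\le i}2^{(i-l)/20}m_{2^l}.$$

Then $m_1\le\hat m_i\le m_{2^i}$ and $\hat m_i\le\hat m_{i+1}\le2^{1/20}\hat m_i$. Denote the resulting sequences by $1/\hat\alpha_i,\hat\beta_i,\hat b_i,\hat N_i$, and define $\hat\eta_i$ from them as in (6).

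If $l$ is the smallest of the four minimizing indices, then $\hat\eta_i\le2^{-(i-l)/40}\eta_{2^l}$. Since $\sum_l\eta_{2^l}<\infty$, the sequence $\hat\eta_i$ is summable. It is also nonincreasing, so $i\hat\eta_i\to0$.

Let $L_i$ be the least power of two that is at least $(\hat\beta_i\hat N_i^3/\hat\alpha_i)^{1/2}$, and put

$$J_i\triangleq2^i/L_i,\qquad\kappa_i\triangleq(\hat\beta_i/\hat b_i)^{1/2},\qquad s_i\triangleq\sqrt{J_i\kappa_i}.$$

The growth bounds above give $2\le\hat N_i\le L_i\lesssim2^{i/8}$ and $L_i\le L_{i+1}\le2L_i$. They also give $2^{-i/40}\lesssim\kappa_i\lesssim2^{i/40}$ and $s_i/2\le s_{i+1}\le2s_i$. Hence there is $i_0\ge1$ such that, for all $i\ge i_0$, $J_i$ is an even integer and $1\le s_i\le J_i/4$. Finally,

$$\frac{\kappa_i}{L_i\hat\beta_i}=\frac1{L_i\hat b_i\kappa_i}\le\hat\eta_i,\qquad\frac1{L_i\hat b_i}\le\hat\eta_i^{1/2}.\tag{15}$$

*Step 2: Information levels.* For each $i\ge i_0$, we choose a list $\Sigma_0,\dots,\Sigma_{J_i}\ge1$ that runs from $s_i$ to $s_{i+1}$ and satisfies $|\Sigma_{r+1}-\Sigma_r|\le1$. Define its *cost* as

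$$\frac1{L_i}\sum_{r=0}^{J_i-1}\left[\frac{(\Sigma_{r+1}-\Sigma_r)^2}{\hat\beta_i}+\frac1{\hat b_i\Sigma_r^2}\right].$$

The *linear list* $\bar\Sigma_r\triangleq s_i+(s_{i+1}-s_i)r/J_i$ is admissible. By (15), its cost is at most $5\hat\eta_i$.

The *notched list* is

$$\Sigma_r\triangleq\min\{\bar\Sigma_r,\ f(|r-J_i/2|)\},\qquad f(j)\triangleq1+\min\{j,\,3\sqrt{\kappa_ij}\}.$$

Its middle entry is $1$. It has the required endpoints because $f(J_i/2)\ge2s_i$. Since $f$ is concave and increasing with $f(0)=1$, for $j\ge1$ we have

$$0\le f(j)-f(j-1)\le\min\{1,3\sqrt{\kappa_i/j}\},\qquad\frac1{f(j)^2}\le\frac1{(1+j)^2}+\frac1{9\kappa_ij}.$$

In absolute value, an increment of the minimum of two lists is at most the larger of their increments. Thus the notched list is admissible. By (15) and $\log J_i\le i$, its cost is $\lesssim i\hat\eta_i+\hat\eta_i^{1/2}$, which tends to zero.

Use the notched list for an infinite set of indices $i$ along which these costs are summable. Use the linear list for all other $i$. The total cost is then finite.

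*Step 3: Interpolation.* Let $k_*\triangleq2^{i_0}$. For $i\ge i_0$, divide the block $[2^i,2^{i+1})$ into $J_i$ *sweeps* of $L_i$ steps. For $k$ in this block, put $B_k\triangleq\hat\beta_i$ and $\epsilon_k\triangleq1/\hat b_i$.

Let $t_k$ move linearly from $0$ to $1$ during one sweep and back to $0$ during the next. Thus $t_{k+1}-t_k=\pm1/L_i$ in block $i$. If sweep $r\in\{0,\dots,J_i-1\}$ of block $i$ starts at $k'$, set

$$h_{k'+j}\triangleq\pm4(\Sigma_{r+1}-\Sigma_r)\frac{\min\{j,L_i-j\}}{L_i},\qquad0\le j\le L_i,$$

where the sign is the direction of the sweep. Define $\sigma_{k_*}\triangleq s_{i_0}$ and

$$\sigma_{k+1}\triangleq\sigma_k+h_k(t_{k+1}-t_k).\tag{16}$$

Since $\sum_{j<L_i}\min\{j,L_i-j\}=L_i^2/4$, the sequence $\sigma_k$ moves monotonically from $\Sigma_r$ to $\Sigma_{r+1}$ during the sweep. In particular, $\sigma_k\ge\max\{1,\Sigma_r/2\}$ there, and $|h_k|\le2$. Define

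$$\Lambda_k\triangleq\frac{(h_{k+1}-h_k)^2}{B_k}+\frac{\epsilon_k(t_{k+1}-t_k)^2}{\sigma_{k+1}^2}.$$

The sum of $\Lambda_k$ over a block is at most $16$ times the cost of its list. Hence $\sum_k\Lambda_k<\infty$.

We call the midpoint of a block with a notched list a *return time*. At every return time, $\sigma_k=1$ and $h_k=0$.

*Step 4: The estimator.* For $k\ge k_*$, define

$$q_k\triangleq\begin{bmatrix}-t_k\\1\end{bmatrix},\qquad u_k\triangleq\begin{bmatrix}1\\t_k\end{bmatrix},\qquad w_k\triangleq\sigma_ke_1+h_kq_k.$$

Then $q_k^{\mathrm T}u_k=0$, and (16) gives

$$w_k=\sigma_{k+1}e_1+h_kq_{k+1},\qquad w_{k+1}-w_k=(h_{k+1}-h_k)q_{k+1}.\tag{17}$$

Let $c_{k_*}\triangleq1$ and $c_{k+1}\triangleq c_k+(h_{k+1}-h_k)^2/B_k$. Then $\bar c\triangleq\sup_kc_k$ is finite. Set

$$\phi_k\triangleq\sqrt{2B_k}\,q_{k+1}^{\mathrm T},\qquad S_k\triangleq\frac{w_kw_k^{\mathrm T}}{c_k}+\epsilon_kq_kq_k^{\mathrm T},\qquad F_k\triangleq R_k-S_k.$$

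To initialize, let $R_0\triangleq S_{k_*}$. For $k<k_*$, let $F_k\triangleq0$ and choose $\phi_k$ so that consecutive regressors are linearly independent. Then $F_{k_*}\succeq0$. Since $N_k\ge2$, these finitely many steps affect only the constants in A2′) and B).

To verify A1), note that (17) and the Cauchy–Schwarz inequality give, for all $x$,

$$\frac{(w_{k+1}^{\mathrm T}x)^2}{c_{k+1}}\le\frac{(w_k^{\mathrm T}x)^2}{c_k}+B_k(q_{k+1}^{\mathrm T}x)^2.$$

Because $\epsilon_{k+1}\le1\le B_k$, it follows that $S_{k+1}\preceq S_k+Q_k=R_{k+1}$.

Next, for $j\in\{k,k+1\}$ and all $x$,

$$e_1^{\mathrm T}x=\frac{w_k^{\mathrm T}x-h_kq_j^{\mathrm T}x}{\sigma_j},\qquad e_2^{\mathrm T}x=q_j^{\mathrm T}x+t_je_1^{\mathrm T}x.$$

Hence $\|x\|^2\lesssim(w_k^{\mathrm T}x)^2+(q_j^{\mathrm T}x)^2$. Taking $j=k+1$ proves A2′). Taking $j=k$ shows that $S_k\succ0$ and $\|S_k^{-1}\|\lesssim1/\epsilon_k\le b_k$. Also, $\|Q_k\|\le4B_k\le4\beta_k$.

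It remains to check the excitation. Let $k$ lie in block $i$, and put $N'\triangleq\lfloor\hat N_i\rfloor$. Then $2\le N'\le\min\{N_k,L_i\}$. The increments between $t_{k+1},\dots,t_{k+N'}$ belong to at most two sweeps. These values therefore contain an arithmetic progression of $m\ge\max\{2,N'/2\}$ terms with step at least $1/(2L_i)$.

The sum of $q_jq_j^{\mathrm T}$ over this progression has trace at most $2m$ and determinant

$$\sum_{j<j'}(t_j-t_{j'})^2\ge\frac{m^2(m^2-1)}{48L_i^2}.$$

Its least eigenvalue is thus $\gtrsim\hat N_i^3/L_i^2\gtrsim\hat\alpha_i/\hat\beta_i$. Since $B_j\ge\hat\beta_i$ for $j\ge k$ and $\hat\alpha_i\ge\alpha_k$, condition B) holds.

*Step 5: Failure of convergence.* By (12), $S_kd_k=-Q_kx_{k+1}$. Multiplying by $u_{k+1}^{\mathrm T}$ and using (17) gives

$$\frac{\sigma_{k+1}}{c_k}\,w_k^{\mathrm T}d_k+\epsilon_k(t_{k+1}-t_k)\,q_k^{\mathrm T}d_k=0.$$

Consequently,

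$$w_{k+1}^{\mathrm T}x_{k+1}-w_k^{\mathrm T}x_k=(h_{k+1}-h_k)\,q_{k+1}^{\mathrm T}x_{k+1}-\frac{c_k\epsilon_k(t_{k+1}-t_k)}{\sigma_{k+1}}\,q_k^{\mathrm T}d_k.\tag{18}$$

Lemma 1 gives $V_k-V_{k+1}\ge B_k(q_{k+1}^{\mathrm T}x_{k+1})^2+\epsilon_k(q_k^{\mathrm T}d_k)^2$. By the Cauchy–Schwarz inequality, (18) has absolute value at most $\bar c\sqrt{\Lambda_k(V_k-V_{k+1})}$. Summing gives, for $l\ge m\ge k_*$,

$$|w_l^{\mathrm T}x_l-w_m^{\mathrm T}x_m|\le\bar c\Big(V_m\sum_{k\ge m}\Lambda_k\Big)^{1/2}.\tag{19}$$

Choose a return time $m$ with $\sum_{k\ge m}\Lambda_k\le1/(8\bar c^2)$. Since $\Phi_{m,0}$ is nonsingular, there is a solution with $x_m=u_m$. For this solution, $w_m^{\mathrm T}x_m=1$. Because $Q_{m-1}u_m=0$, we also have

$$V_m=\|u_m\|_{S_{m-1}}^2=1/c_{m-1}+\epsilon_{m-1}(t_m-t_{m-1})^2\le2.$$

By (19), $w_l^{\mathrm T}x_l\ge1/2$ for all $l\ge m$. At each of the infinitely many later return times, $w_l=e_1$, and so $\|x_l\|\ge1/2$. ∎

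## Appendix D: Proof of Theorem 2

Sums without limits run over $k\le j<k+L$.

*Statement 1) implies A3) and A4).* Choose $L$ such that $\|\Phi_{k+L,k}\|\le1/2$ for all $k$. Fix $\xi\in\mathbb R^n$, and run (3) from $x_k=0$ with $\delta_j=0$ and $v_j=\bar\phi_j\xi$. Then $x_j-\xi$ solves (4), so $x_{k+L}=(I-\Phi_{k+L,k})\xi$. Lemma 1 gives

$$\|(I-\Phi_{k+L,k})\xi\|_{R_{k+L}}^2\le\sum\xi^{\mathrm T}Q_j\xi.$$

Since $\|(I-\Phi_{k+L,k})^{-1}\|\le2$, we obtain $\sum Q_j\succeq I/(4b)$ and $R_{k+L}\preceq4L\beta I$.

*Statement 1) implies 2).* The transition matrix of (13) is $\Psi_{l,k}\triangleq R_l\Phi_{l,k}P_k$. Since $V_k=\|z_k\|_{P_k}^2$ is nonincreasing, A2′) and A3) give $\|\Psi_{l,k}\|\le\sqrt{b/a}$. They also give $\|\Psi_{l,k}\|\le(b/a)\|\Phi_{l,k}\|$. We can therefore choose $L$ such that $\|\Psi_{k+L,k}\|\le1/2$ for all $k$. By telescoping,

$$I-\Psi_{k+L,k}=\sum\Psi_{k+L,j+1}F_jP_j.$$

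Using $F_j^2\preceq F_j/a$, we obtain, for all $\xi$,

$$\tfrac14\|\xi\|^2\le\frac{Lb}{a^2}\sum\xi^{\mathrm T}P_jF_jP_j\xi.$$

This is (7).

*Statement 2) implies 1).* For $k\le j<k+L$, we have $R_{k+L}\preceq R_j+L\beta I\preceq(1+Lb\beta)R_j$. Hence $P_jF_jP_j\preceq P_j\preceq(1+Lb\beta)P_{k+L}$. Summing and using (7) proves A3) for some $a>0$.

By (13), $P_jz_k=x_j+P_j\sum_{i=k}^{j-1}F_ix_i$. Since $P_jF_jP_j\preceq bI$ and $F_i^2\preceq F_i/a$, Lemma 1 gives

$$\|P_jz_k\|_{F_j}^2\le\frac ba\Big(\sum_{i=k}^j\|x_i\|_{F_i}\Big)^2\le\frac{Lb}a(V_k-V_{k+L}).$$

Summing over $j$ and using (7) and $V_k\le b\|z_k\|^2$ gives

$$V_{k+L}\le\Big(1-\frac{a\gamma}{L^2b^2}\Big)V_k.$$

Since $V_k$ is nonincreasing and $aI\preceq P_k\preceq bI$, statement 1) follows.

*Statements 1) and 3) are equivalent.* Variation of constants shows that 1) implies 3). Conversely, assume 3) and take $x_0=\delta_0=0$. Then $\delta_l-x_l=\sum_{j=1}^l\Phi_{l,j}\delta_j$ is bounded in $l$ for every bounded drift. The uniform boundedness principle, applied entrywise, gives

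$$C_1\triangleq\sup_l\sum_{j=1}^l\|\Phi_{l,j}\|<\infty.$$

For $1\le k\le l$, it follows that

$$(l-k+1)\|\Phi_{l,k}\|\le\sum_{j=k}^l\|\Phi_{l,j}\|\,\|\Phi_{j,k}\|\le C_1^2.$$

Thus these transition matrices are uniformly bounded, and their norm is at most $1/2$ whenever $l-k\ge2C_1^2$. This proves 1).

Finally, under A2), conditions A3) and A4) imply 1) by [1, Theorem 2], or by (10). ∎

## Appendix E: Proof of Theorem 3

Let $\mu\triangleq a\alpha/K=N/T$ and $\rho\triangleq(1+\mu)^{-1/2}$. We first check that $\mu\le1$. Since $Q_j\preceq R_{j+1}\preceq I/a$ and $a\le b$, we have $a\alpha\le N\min\{1,g\}$. If $N=1$, then $K=1$. If $N\ge2$, then $(1+y)^2\ge4y$ gives $K\ge2Ng/\sqrt{1+g}\ge N\min\{1,g\}$. In both cases $\mu\le1$, and therefore

$$1+\mu\ge2^\mu,\qquad\frac1{1-\rho}\le\frac4\mu,\qquad\frac{1+\rho}{1-\rho}=\frac{(\sqrt{1+\mu}+1)^2}\mu\le\frac9\mu.\tag{20}$$

Along (4), Lemma 2 and A3) give $V_{k+N}\le\rho^2V_k$. Hence

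$$\|\Phi_{l,k}\|\le\sqrt{b/a}\;\rho^{\lfloor(l-k)/N\rfloor}.\tag{21}$$

Together with (20), this proves (10).

A solution of (3) starting at step $k$ is the sum of a free response, a drift response, and a noise response, where the last two start from zero. The free response decays uniformly by (10). By (20) and (21), the drift response has norm at most

$$\sum_{j=k}^{l-1}\|\Phi_{l,j}\|\delta_\theta\le\sqrt{b/a}\,\frac{N\delta_\theta}{1-\rho}\le4\sqrt{b/a}\;T\delta_\theta.$$

For the noise response, we claim that, for all $l\ge k$,

$$\sqrt{V_l}\le X\triangleq\sqrt{N\,\frac{1+\rho}{1-\rho}}\;\delta_v.$$

Lemma 1 proves this for $k\le l<k+N$. For the induction from $l$ to $l+N$, write

$$R_{l+N}^{1/2}x_{l+N}=A\,R_l^{1/2}x_l+B\,\mathbf v,$$

where $\mathbf v$ stacks $v_l,\dots,v_{l+N-1}$. We have shown that $\|A\|\le\rho$, and Lemma 1 gives $\|[A\ \ B]\|\le1$. Let $\xi$ be a unit vector and put $s\triangleq\|A^{\mathrm T}\xi\|\le\rho$. Then $\|B^{\mathrm T}\xi\|\le\sqrt{1-s^2}$, so

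$$\xi^{\mathrm T}R_{l+N}^{1/2}x_{l+N}\le sX+(1-s)\sqrt{N\,\frac{1+s}{1-s}}\;\delta_v\le X.$$

This proves the claim. By (20), the noise response has norm at most $\sqrt b\,X\le3\sqrt{bT}\,\delta_v$. Adding the three responses completes the proof. ∎

## Appendix F: Proof of Theorem 4

Let $s\triangleq1/a-\beta/2$, so that $s\ge\max\{1/b,1/(2a)\}$. Let $S\triangleq\operatorname{diag}(s,1/b,1/b)$. Take $\Gamma_k=I$, $R_0=S$, $F_0=0$, and $F_{k+1}=Q_k$. Then $S_k=S$ for all $k$. Conditions A1)–A3) hold provided that $Q_k\preceq(\beta/2)I$ for all $k$.

Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$ and write $x=(\xi,\zeta)$. Put $\epsilon\triangleq\sqrt{\alpha/N}$ and $\omega\triangleq2\pi/N$. Let $u_k\triangleq e^{\mathrm i\omega k}$ if $N\ge2$, and let $u_k\triangleq0$ if $N=1$. A *slow step* uses the regressor

$$\phi_kx\triangleq\Big(\epsilon\xi/\sqrt K,\ \ \tfrac12\sqrt\beta\,\zeta-\epsilon u_k\xi\Big).$$

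Any $N$ consecutive values of $u_k$ sum to zero. Hence $N$ consecutive slow steps satisfy $\sum\|\phi_kx\|^2\ge\alpha\xi^2+N\beta|\zeta|^2/4$. For small $\alpha$, slow steps therefore satisfy A4) and $Q_k\preceq(\beta/2)I$.

Take $\delta_k=(-\delta_\theta,0)$ and $v_k=(\delta_v,0)$, and put $r_k\triangleq\epsilon u_k\xi_{k+1}-\frac12\sqrt\beta\,\zeta_{k+1}$. Then (12) reads

$$\zeta_{k+1}-\zeta_k=\tfrac12b\sqrt\beta\,r_k,\qquad s(\xi_{k+1}-\xi_k-\delta_\theta)=\frac{\epsilon\delta_v}{\sqrt K}-\frac{\epsilon^2\xi_{k+1}}K-\epsilon\operatorname{Re}(\bar u_kr_k).$$

For real $\lambda$ near $1$, let $\chi\triangleq1-e^{-\mathrm i\omega}/\lambda$. The first equation is solved by

$$\xi_k=\lambda^k\xi_0,\qquad\zeta_k=\frac{b\sqrt\beta\,\epsilon\,u_{k-1}\xi_k}{2(\chi+g/4)}.\tag{22}$$

The second equation then becomes

$$s(\xi_{k+1}-\xi_k)+\epsilon^2H(\lambda)\xi_{k+1}=s\delta_\theta+\epsilon\delta_v/\sqrt K,\tag{23}$$

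where $H\triangleq1$ for $N=1$ and $H(\lambda)\triangleq1/K+\operatorname{Re}[\chi/(\chi+g/4)]$ for $N\ge2$.

For $N\ge2$ and $\lambda=1$, we have $2\operatorname{Re}\chi=|\chi|^2\le4\pi^2/N^2$. Using the bound on $K$ in Lemma 2,

$$0\le\operatorname{Re}\frac\chi{\chi+g/4}=\frac{(1+g/8)|\chi|^2}{(1+g/4)|\chi|^2+g^2/16}\le\Big(1+\frac{N^2g^2}{64\pi^2(1+g)}\Big)^{-1}\le\frac{64\pi^2}K.$$

Thus, for every $N$, we have $1\le KH(1)\le633$ and $\epsilon^2H(1)/s\le1266/T$.

*Proof of 1).* Use only slow steps, with $\delta_\theta=\delta_v=0$. Equation (23) reduces to $s(1-1/\lambda)+\epsilon^2H(\lambda)=0$. By the implicit function theorem, this has a real root $\lambda=1-\epsilon^2H(1)/s+O(\epsilon^4)$. For small $\alpha$, we have $\lambda\ge e^{-1300/T}$. The solution (22) satisfies $\|x_k\|=\lambda^k\|x_0\|$, which proves 1).

*Proof of 2).* We may assume that $\varepsilon_0>0$. Taking $\lambda=1$ in (22) and (23) gives a periodic solution $x_k^*$ for the slow steps. Its first component is the constant

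$$\xi^*=\frac{s\delta_\theta+\epsilon\delta_v/\sqrt K}{\epsilon^2H(1)}\ge\frac{T\delta_\theta+\sqrt{aT}\,\delta_v}{1266},\tag{24}$$

and $\|x_k^*-\xi^*e_1\|=O(\epsilon)\,\xi^*$.

We now amplify this error by a factor of order $\sqrt{b/a}$. Let $q$ be parallel to $(\sqrt s,1/\sqrt b,0)$, with $\|q\|^2=\beta/4$. A *transfer step* has no drift or noise and uses $\phi_k=(\alpha I+qq^{\mathrm T})^{1/2}$. For $\alpha\le\beta/4$, it satisfies $\alpha I\preceq Q_k\preceq(\beta/2)I$.

As $\alpha\to0$, the matrix $M_k$ of a transfer step tends to $M_*\triangleq(S+qq^{\mathrm T})^{-1}S$. The powers of $M_*$ converge to $I-S^{-1}qq^{\mathrm T}/(q^{\mathrm T}S^{-1}q)$, which maps $e_1$ to $(1/2,-\sqrt{sb}/2,0)$. Fix $m$, independent of $\alpha$, such that $\|M_*^me_1\|>\sqrt{b/(8a)}$. By continuity, there is $\tau>0$ such that, for all small $\alpha$, any $m$ consecutive transfer steps map every vector within $\tau\xi^*$ of $\pm\xi^*e_1$ to a vector of norm at least $\xi^*\sqrt{b/(8a)}$. Take $\alpha$ small enough that also $\|x_k^*-\xi^*e_1\|\le\tau\xi^*/2$.

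Repeat rounds of $L$ slow steps followed by $m$ transfer steps, and reverse the signs of the drift and noise after each round. The true parameters are then periodic, and hence bounded. Every window of $N$ steps either contains a transfer step or consists of slow steps, so A4) holds.

By Theorem 3, the error has an ultimate bound independent of $L$. During the slow steps of a round, its difference from $\pm x_k^*$ solves (4) and decays according to (10). For sufficiently large $L$, the error therefore ends the slow steps of every late round within $\tau\xi^*$ of $\pm\xi^*e_1$. It follows that

$$\limsup_{k\to\infty}\|x_k\|\ge\xi^*\sqrt{b/(8a)}.$$

By (9) and (24), the right-hand side is at least $c\,\varepsilon_0$ for an absolute constant $c>0$. ∎

## References

[1] B. Lai and D. S. Bernstein, "Generalized forgetting recursive least squares: Stability and robustness guarantees," arXiv:2308.04259, 2023.

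[2] J. Parkum, N. K. Poulsen, and J. Holst, "Recursive forgetting algorithms," *Int. J. Control*, vol. 55, no. 1, pp. 109–128, 1992.

[3] M. Bin, "Generalized recursive least squares: Stability, robustness, and excitation," *Syst. Control Lett.*, vol. 161, 2022.

[4] B. Lai and D. S. Bernstein, "SIFt-RLS: Subspace of information forgetting recursive least squares," arXiv:2404.10844, 2024.

[5] B. Lai and D. S. Bernstein, "Adaptive Kalman filtering developed from recursive least squares forgetting algorithms," arXiv:2404.10914, 2024.

[6] A. L. Bruce, A. Goel, and D. S. Bernstein, "Necessary and sufficient regressor conditions for the global asymptotic stability of recursive least squares," *Syst. Control Lett.*, vol. 157, 2021.

[7] L. Praly, "Convergence of the gradient algorithm for linear regression models in the continuous and discrete time cases," Research report, Mines ParisTech, 2017.

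[8] N. Barabanov and R. Ortega, "On global asymptotic stability of $\dot x=-\phi(t)\phi^{\mathrm T}(t)x$ with $\phi$ not persistently exciting," *Syst. Control Lett.*, vol. 109, 2017.

[9] Y. Chitour, P. Mason, and D. Prandi, "Worst exponential decay rate for degenerate gradient flows subject to persistent excitation," arXiv:2006.02935, 2020.

[10] M. E. Salgado, G. C. Goodwin, and R. H. Middleton, "Modified least squares algorithm incorporating exponential resetting and forgetting," *Int. J. Control*, vol. 47, no. 2, pp. 477–491, 1988.

[11] B. D. O. Anderson and J. B. Moore, "Detectability and stabilizability of time-varying discrete-time linear systems," *SIAM J. Control Optim.*, vol. 19, no. 1, pp. 20–32, 1981.

[12] O. Perron, "Die Stabilitätsfrage bei Differentialgleichungen," *Math. Z.*, vol. 32, pp. 703–728, 1930.

[13] L. Cao and H. Schwartz, "A directional forgetting algorithm based on the decomposition of the information matrix," *Automatica*, vol. 36, no. 11, pp. 1725–1731, 2000.
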